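\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Mad}{\mathfrak M_{\rm ad}}
\newcommand{\Mob}{\mathfrak M_{\rm obl}}
\newcommand{\tX}{\widetilde X}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hth}{\widehat\theta}

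\title{De-flooring under Contamination:\\ When No Linear Predictor Can Remove the Spectral Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian regression with a low-rank predictive head, the first spectral mass
of the covariance tail places a floor under the sample eigenvalues. De-floored
principal component regression (dPCR) subtracts this floor at a cost that
involves only the squared spectral mass. We ask whether the floor stays
removable when a fraction $\epsilon$ of the rows is replaced. It does if the
replacements are chosen without seeing the sample. If they are chosen
afterwards, the first mass returns as an information-theoretic cost for every
linear predictor. We find the minimax rate in both cases and the exact constant
in the second. For a flat head with prediction energy $E$ and head-to-floor
ratio $\kappa$, the minimax risk is asymptotic to
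$E\min[1,\pi\epsilon/\{2\kappa(1+\kappa)\}]$ once this term dominates. The
optimal attack changes neither the Gram matrix nor the responses. A
sign-weighted version of dPCR attains the constant, whereas consistent spectral
filters pay at least $2\log(1/\epsilon)$ in place of $\pi/2$. Although the
regression function is linear, nonlinear predictors escape the barrier. In one
example, a single replaced row leaves no linear predictor asymptotically better
than zero, while clipping inner products at prediction time gives risk $O(1/n)$.
\end{abstract}

\section{Introduction}

A long covariance tail affects principal component regression (PCR) through two
numbers. Its first mass $T_1=\sum_{j>h}\lambda_j$ adds a floor $a=T_1/n$ to the
sample eigenvalues. When $a$ is at least comparable to the head scale $\lambda$,
this biases PCR at every rank. \citet{zhao2026a} showed that the bias can be
subtracted, at a relative prediction cost of only $T_2/(n\lambda^2)$, where
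$T_2=\sum_{j>h}\lambda_j^2$. On clean data, then, $T_1$ obstructs a family of
estimators and does not obstruct prediction itself. We ask whether this remains
true when a few rows cannot be trusted.

A one-spike calculation shows what can go wrong. If the signal has prediction
energy $E$, dPCR is close to $\sum_iy_ix_i/(n\lambda)$. The rows are nearly
orthogonal with squared length about $na$, so $\epsilon n$ typical rows
contribute a vector of squared length about $\epsilon aE/\lambda^2$. On clean
data this vector is harmless, because it points in directions of tiny population
variance. However, the null space of the other rows contains a unit vector of
population variance about $a\lambda/(a+\lambda)$. An adversary who has seen the
sample can turn the contribution toward that vector without changing any inner
product between rows. With $\kappa=\lambda/a$, the resulting prediction error is
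of order
\[
\frac{\epsilon aE}{\lambda^2}\cdot\frac{a\lambda}{a+\lambda}
=\frac{\epsilon E}{\kappa(1+\kappa)} .
\]
We prove that this is the order of the unavoidable loss. There are four results.

\begin{enumerate}[leftmargin=2em,itemsep=0.3em]
\item We determine the finite-sample minimax risk of linear predictors, up to
constants and an exponentially small remainder, for heterogeneous heads and
tails. An oblivious adversary adds only the classical term
$\sigma^2\epsilon^2$. An adaptive adversary also adds
$E\min[1,\epsilon/\{\kappa(1+\kappa)\}]$.

\item When the new term dominates, its exact constant is $\pi/2$. For a flat
head far below the floor, the zero predictor becomes asymptotically minimax
precisely at $\epsilon=2\kappa/\pi$.

\item The constant is attained by giving the rows weights of equal magnitude,
in polynomial time when the head rank is fixed. Every spectral filter that is
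consistent on clean data, dPCR included, loses a factor $\log(1/\epsilon)$.

\item Clipping the inner products between the test point and the training rows
gives a risk bound free of $T_1$. Thus nonlinear predictors can be consistent
where no linear predictor is, in a well-specified Gaussian linear model.
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup}
introduces the adversaries and the estimator. Linear predictors are treated in
Section~\ref{sec:linear} and the clipped predictor in Section~\ref{sec:clip}.
Section~\ref{sec:discussion} discusses scope. All proofs are in
Appendix~\ref{app}.

\section{Related work and novelty boundaries}
\label{sec:related}

\subsection{Contamination regimes in existing theory}

\paragraph*{Regime A: the floor is large and the rows are clean}
Implicit shrinkage by the tail can be counteracted by negative ridge
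\citep{tsigler2023}, inflation of the interpolator \citep{freeman2025}, dPCR
\citep{zhao2026a}, negative-shifted gradient descent \citep{zhao2026b}, or one
pass of large-step stochastic gradient descent \citep{ranade2026}.
\citet{dang2026} prove that unknown eigendirections carry a minimax cost in a
proportional measurement-error model. That cost is a flat-tail counterpart of
$ET_2/(n\lambda^2)$.

\paragraph*{Regime B: rows are corrupted and the floor is small}
Regression depth attains the rate $\sigma^2(p/n+\epsilon^2)$ in Huber's model
\citep{gao2020}. Under adaptive contamination, a Gaussian covariance can be
estimated in operator norm with relative error of order
$\sqrt{\mathbf r/n}+\epsilon$, where $\mathbf r=\tr\Sigma/\norm\Sigma$
\citep{minasyan2023}. In our model $p>n$ and $\mathbf r/n\gtrsim1/\kappa$, so
neither bound vanishes when the floor matters. The robust PCR of
\citet{liu2016} assumes an approximately low-rank design.

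\paragraph*{Regime C: high dimension helps the adversary}
\citet{hoang2024} shows that regression trained with clipped-mean or
geometric-median aggregation can be manipulated when the dimension is large.
That result concerns particular algorithms. \citet{canonne2023} separate
adaptive from oblivious contamination information-theoretically, for Gaussian
mean testing. \citet{blanc2025} show that subsampling makes the two adversaries
equivalent after a sample-size increase that is polynomial in $n$ and in the
description length of an observation.

\subsection{The missing regime}

We study prediction with corrupted rows and a floor of any size, including one
far above the head. Table~\ref{tab} summarizes the outcome.

\begin{table}[t]
\centering\small
\caption{Risk beyond the baseline $R_0$ of \eqref{eq:scales}, up to constants
and exponentially small terms.}
\label{tab}
\begin{tabular}{llll}
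\toprule
Adversary & Predictor & Additional risk & Status\\
\midrule
Oblivious & Linear & none & minimax rate\\
Adaptive & Linear & $E\min[1,\epsilon/\{\kappa(1+\kappa)\}]$
 & minimax rate and constant\\
Adaptive & Clipped & $E\epsilon^2\log^2(1/\epsilon)\tr(\Sigma^2)/\lambda^2$
 & upper bound\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Adjacent results and the novelty boundary}
The nearest precedent for the gap between the first two rows is
\citet{canonne2023}. For the gap between the last two it is
\citet{mourtada2021}, who show that nonlinear predictors are needed when the
covariate distribution is unrestricted. Our clean covariates are Gaussian.

Several of our tools are classical. Averaging an estimator over rotations is the
Hunt--Stein device, and its link to the row span appears in
\citet{warmuth2005}. Our regression step is a Lipschitz form of regression depth
\citep{rousseeuw1999,gao2020}, and the $\sigma^2\epsilon^2$ lower bound follows
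\citet{chen2018}. Deleting rows according to an offending eigenvector comes from
spectral filtering \citep{diakonikolas2019,acharya2022}. Signs and the number
$\pi/2$ arise for the same reason that the median minimizes gross-error
sensitivity \citep{hampel1974}. To our knowledge, the first-mass lower bound,
its matching upper bound, and the two separations for this prediction problem
are new.

\section{Setup, adversaries, and estimators}
\label{sec:setup}

Fix $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ with
$\lambda_1\ge\dots\ge\lambda_p>0$, and let $\Lambda_H$ be its leading
$h\times h$ block. The parameter class consists of all pairs
\[
\Sigma=V\Lambda V^\top,\qquad \beta^\star=V(\beta_H,0),
\qquad V\text{ orthogonal},\quad \beta_H^\top\Lambda_H\beta_H\le E .
\]
The spectrum is thus known and the eigenvectors are not. The clean sample
$(X,y)$ has $n$ independent rows $x_i\sim N(0,\Sigma)$, with responses
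$y_i=x_i^\top\beta^\star+\xi_i$ and independent noise $\xi_i\sim N(0,\sigma^2)$.

An adversary who knows the parameters and the learning rule replaces at most
$k=\epsilon n$ pairs $(x_i,y_i)$, and we observe the result
$(\tX,\widetilde y)$. An \emph{oblivious} adversary chooses the positions and
new values independently of $(X,y)$. An \emph{adaptive} adversary may use
$(X,y)$. Neither sees the learner's internal randomness or the test point.

The risk of a predictor $\widehat f$ is $\E\{\widehat f(x)-x^\top\beta^\star\}^2$,
where $x\sim N(0,\Sigma)$ is fresh and the expectation covers all randomness. A
predictor is \emph{linear} if $\widehat f(x)=x^\top\hb$. Here $\hb$ may be any
randomized function of the data; it need not be linear in the responses. Its
risk is $\E\norm{\hb-\beta^\star}_\Sigma^2$, with
$\norm v_\Sigma^2=v^\top\Sigma v$. Let $\Mob$ and $\Mad$ be the minimax risks of
linear predictors over the parameter class and the respective adversaries.

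Put $\lambda=\lambda_h$, $a=T_1/n$, $w=\sqrt{T_2/n}$, $\kappa=\lambda/a$,
$\ell=\log(1/\epsilon)$, and
\begin{equation}
R_0=\sigma^2\Bigl(\frac hn+\epsilon^2\Bigr)+E\frac{T_2}{n\lambda^2},
\qquad
\Theta=\frac{\epsilon a}{\lambda^2}\cdot\frac{a\lambda_1}{a+\lambda_1}.
\label{eq:scales}
\end{equation}

\begin{assumption}[Sharp floor]
\label{ass}
For a fixed $C_H$ and a sufficiently small $c_0=c_0(C_H)>0$,
\[
\lambda_1\le C_H\lambda,\qquad \sigma^2\le E,\qquad 1\le h,k\le c_0n,
\qquad \lambda_{h+1}\le c_0w,\qquad w\le c_0\lambda .
\]
\end{assumption}

Since $w^2\le\lambda_{h+1}a$, the assumption also gives $w\le c_0a$. It places
no bound on $\kappa$. We have $\Theta\asymp\epsilon/\{\kappa(1+\kappa)\}$, with
equality when $\lambda_1=\lambda_h$. Constants $c,C$ depend only on $C_H$, matrix
norms are operator norms, and $A_S$ denotes the rows of $A$ indexed by $S$.

For $S\subset\{1,\dots,n\}$, let $L(S)=\tX_S\tX_S^\top/n-aI$ be the de-floored
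Gram matrix. Order its eigenvalues so that $|\nu_1|\ge|\nu_2|\ge\cdots$, padding
with zeros, and let $u_1,u_2,\dots$ be orthonormal eigenvectors. Set
\[
\delta=C_1w,\qquad s=\sigma+C_2\sqrt E\,w/\lambda,\qquad
\psi(t)=\max\{-1,\min(t,1)\},
\]
with constants $C_1,C_2$ fixed in the appendix. Call $S$ \emph{regular} if
$|\nu_1|\le6\lambda_1$ and $|\nu_{h+1}|\le2\delta$.

\begin{definition}[Sign-dPCR]
\leavevmode
\begin{enumerate}[leftmargin=2em,itemsep=0.2em]
\item \emph{Screen.} Take a largest regular set $S$. Form the scores
$F=\sqrt n\,(|\nu_1|^{1/2}u_1,\dots,|\nu_h|^{1/2}u_h)$, with rows $f_i^\top$,
$i\in S$.
\item \emph{Regress.} Let $\hth$ minimize, to within $1/n$ over
$\norm\theta^2\le E/\lambda$,
\[
D(\theta)=\sup_{\norm v\le1}\frac1n\sum_{i\in S}
\psi\Bigl(\frac{f_i^\top v}{\sqrt\lambda}\Bigr)
\psi\Bigl(\frac{\widetilde y_i-f_i^\top\theta}{s}\Bigr).
\]
\item \emph{Weight.} Let $\ha$ minimize $\norm\alpha_\infty$ subject to
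$F^\top\alpha/n=\hth$ and to $\alpha_i=0$ whenever
$\norm{f_i}>\ell\sqrt{h\lambda_1}$. Return $\hb=\tX_S^\top\ha/n$.
\end{enumerate}
If $|S|\le h$, or if Step 3 has no solution with
$\norm\alpha_\infty\le2\sqrt E/\lambda$, set $\ha=0$ and $\hb=0$.
\end{definition}

Ordinary dPCR is $X^\top\alpha/n$ with
$\alpha=\sum_{j\le h}\nu_j^{-1}u_ju_j^\top y$. It results from keeping all rows,
using least squares in Step 2, and minimizing the Euclidean norm in Step 3. With
the maximum norm and $h=1$, the retained rows instead receive weights
proportional to $\operatorname{sign}(f_i)$.

\section{Linear predictors and the return of the first mass}
\label{sec:linear}

\subsection{Minimax rates}

\begin{theorem}[Oblivious and adaptive minimax rates]
\label{thm:rate}
Under Assumption~\ref{ass},
\begin{align}
cR_0&\le\Mob\le C\{R_0+E(1+\kappa^{-1})e^{-cn}\},\label{eq:obl}\\
c\{R_0+E\min(1,\Theta)\}&\le\Mad\le C\{R_0+E\min(1,\Theta)+Ee^{-cn}\}.
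\label{eq:ad}
\end{align}
Sign-dPCR attains the upper bound in \eqref{eq:obl}, and the one in
\eqref{eq:ad} when $\Theta\le1$. The lower bound $cE\min(1,\Theta)$ holds even
if the adversary must keep $\tX\tX^\top=XX^\top$ and $\widetilde y=y$.
\end{theorem}

\citet[Theorem 4.4]{zhao2026a} bounds the clean risk of every PCR rank below by
a multiple of $E/(1+\kappa)^2$. For $\kappa\gtrsim1$, the term $E\Theta$ is of
order $\epsilon$ times that barrier, and it binds every linear predictor. For
$\kappa\lesssim1$ we have $\Theta\asymp\epsilon T_1/(n\lambda)$. Risk $o(E)$ then
requires $n\gg\epsilon T_1/\lambda$, in addition to the clean requirement
$n\gg T_2/\lambda^2$.

\subsection{The exact constant}

\begin{assumption}[Contamination-dominated sequence]
\label{ass:seq}
Along a sequence with $n\to\infty$, Assumption~\ref{ass} holds, $\kappa=O(1)$,
$h\epsilon\ell^2\to0$, and $R_0=o\{E\min(1,\Theta)\}$.
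\end{assumption}

For bounded $h$, the condition $h\epsilon\ell^2\to0$ just says $\epsilon\to0$.
The number $k$ may stay fixed.

\begin{theorem}[Exact adaptive minimax risk]
\label{thm:sharp}
Under Assumption~\ref{ass:seq}, suppose that $\Theta\to0$ or that
$\lambda_1/\lambda_h\to1$. Then
\[
\Mad=\{1+o(1)\}\,E\min\Bigl(1,\frac\pi2\Theta\Bigr).
\]
The value is attained by sign-dPCR when $\pi\Theta/2\le1$, and by zero otherwise.
\end{theorem}

In particular, if the head is flat and $\epsilon/\kappa\to t\in(0,\infty)$, then
$\Mad/E\to\min(1,\pi t/2)$. Linear prediction breaks down completely at the
vanishing fraction $\epsilon=2\kappa/\pi$.

Changing the spectral filter cannot reach this constant. Write $K=XX^\top/n$.
Call a deterministic rule $X^\top\alpha(K,y)/n$ \emph{spectral} if
$\alpha(OKO^\top,Oy)=O\alpha(K,y)$ for all orthogonal $O$. The class contains
every filter $\alpha=g(K)y$, even when $g$ depends on the sample eigenvalues. In
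particular it contains dPCR with the true or an estimated floor.

\begin{proposition}[Spectral rules lose a logarithm]
\label{prop:spectral}
Under Assumption~\ref{ass:seq}, take $\Sigma=\Lambda$ and
$\beta^\star=\sqrt{E/\lambda}\,e_h$. Suppose a spectral rule has loss
$\norm{\hb-\beta^\star}_\Sigma^2=o_\Pp(E)$ on clean data. Then some adaptive
attack that preserves $(K,y)$ raises its loss to at least
$\{2-o_\Pp(1)\}E\Theta\log(1/\epsilon)$.
\end{proposition}

No diagnostic computed from $(K,y)$ can distinguish this attack from clean data.

\subsection{Computation}

The exhaustive search in Step 1 can be avoided. Start from $S=\{1,\dots,n\}$.
While $S$ is not regular, let $j\in\{1,h+1\}$ index a violated bound, and delete
one row, choosing row $i$ with probability $j^{-1}\sum_{r\le j}u_r(i)^2$.

\begin{proposition}[Randomized screening]
\label{prop:fast}
Fix $h$ and allow all constants to depend on it. With randomized screening,
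sign-dPCR satisfies the upper bounds of Theorems~\ref{thm:rate},
\ref{thm:sharp} and \ref{thm:clip}. It needs at most $n+1$ eigendecompositions,
one grid search of size $(Cn\lambda/w)^{2h}$, and one linear program.
\end{proposition}

\paragraph*{Proof architecture}
Screening reduces the effect of the replaced rows to a single vector $d$ that
nearly lies in the null space of the retained clean rows. For an oblivious
adversary, $d$ belongs to a low-dimensional subspace independent of those rows,
which forces $\norm d_\Sigma$ to be small. For an adaptive adversary, only the
length of $d$ is constrained. Step 3 minimizes the resulting bound.

\section{A nonlinear boundary: why clipping escapes the barrier}
\label{sec:clip}

A rotated row looks ordinary next to the other training rows, but a damaging one
has unusually large inner products with fresh points. This suggests keeping the
weights of sign-dPCR and predicting with
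\begin{equation}
\widehat f(x)=\frac1n\sum_{i\in S}\ha_i\,
\tau\psi\Bigl(\frac{\widetilde x_i^\top x}{\tau}\Bigr),
\qquad \tau=4\ell\sqrt{\tr\Lambda^2}.
\label{eq:clip}
\end{equation}

\begin{theorem}[A bound free of the first mass]
\label{thm:clip}
Under Assumption~\ref{ass}, for all parameters and all adaptive adversaries,
\[
\E\{\widehat f(x)-x^\top\beta^\star\}^2
\le C\Bigl\{R_0+E\epsilon^2\log^2(1/\epsilon)
\Bigl(h+\frac{T_2}{\lambda^2}\Bigr)\Bigr\}.
\]
\end{theorem}

If $\sigma^2\asymp E$ and $k\log(n/k)=O(\sqrt n)$, the right side is $O(R_0)$,
however large the floor is.

\begin{corollary}[Flat-tail separations]
\label{cor}
Let $h=1$ and $\lambda=E=1$, and fix $\sigma\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Take $n^4$ tail eigenvalues equal to $n^{-2}$, and $k=1$. Then
$\Mad\to1$, the risk of the zero predictor. In contrast, $\Mob\asymp n^{-1}$,
and \eqref{eq:clip} has risk $O(n^{-1})$ against adaptive adversaries.
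\item Take $m=\lceil n^{7/4}\rceil$ tail eigenvalues equal to $n/m$, and
$k=\lceil n^{2/5}\rceil$. Then $\Mad\sim(\pi/4)n^{-3/5}$. In contrast,
$\Mob\asymp n^{-3/4}$, and \eqref{eq:clip} has risk $O(n^{-3/4})$ against
adaptive adversaries.
\end{enumerate}
\end{corollary}

Part (ii) uses the matched design simulated by \citet{zhao2026a}.

Projecting $\widehat f$ onto linear functions could only lower its risk, so the
learner must be unable to compute that projection. Indeed, by Gaussian
integration by parts, the projection multiplies $\ha_i$ by
$\Pp_x(|\widetilde x_i^\top x|<\tau)$. This factor depends on
$\widetilde x_i^\top\Sigma\widetilde x_i$, which is what the attack changes and
the Gram matrix does not reveal.

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph*{Expected risk versus typical loss}
The minimax statements concern expected loss. For deterministic rules of the
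form $X^\top\alpha(K,y)/n$, the attack succeeds on every typical sample
(Lemma~\ref{lem:attack}). A randomized rule can behave differently. Fitting on
$n/(10k)$ random rows misses all replaced rows with probability at least $0.9$.
The lower bound shows that its losses on the remaining event cancel the gain.

\paragraph*{What is not settled}
Sign-dPCR uses $h$, $k$, $E$, $\sigma$ and four summaries of the spectrum, and we
do not study adaptation to them. The signal lies exactly in the head, and the
clean design is Gaussian. For a nonflat head with $\Theta$ of constant order we
obtain only the rate. Theorem~\ref{thm:clip} proves the separation from linear
predictors, but we do not claim that it is optimal among all predictors for
large $k$.

\section{Conclusion}

On clean or obliviously contaminated data, removing the spectral floor costs
only the squared tail mass. Under adaptive contamination, every linear predictor
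also pays for the first mass, and row weights of equal magnitude minimize the
payment. Clipping at prediction time removes the dependence on the first mass
again.

\appendix
\section{Proofs and supporting derivations}
\label{app}

Unless a rotation $V$ is displayed, we work in population coordinates. Thus
$\Sigma=\Lambda$, $X=[X_H\;X_T]$, and $X_H=Z_H\Lambda_H^{1/2}$ with $Z_H$
standard Gaussian. Let $\Lambda_T$ be the tail block of $\Lambda$. Vectors in
$\R^h$ are identified with head vectors in $\R^p$, and $\sv_j$ denotes the $j$th
largest singular value.

\subsection{Concentration events}

\begin{lemma}[Gaussian matrices after row deletion]
\label{lem:gauss}
For each $\eta\in(0,1/10]$ there is $c_\eta>0$ with the following property. Let
$Z\in\R^{n\times q}$ be standard Gaussian with $q\le c_\eta n$. With probability
at least $1-4e^{-c_\eta n}$, we have $\norm Z^2\le2n$ and
\[
\norm{Z_Gv}^2\ge(1-\eta)n,\qquad
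\norm{Z_Gv}_1\ge(\sqrt{2/\pi}-\eta)n
\]
for all unit vectors $v$ and all sets $G$ with $|G|\ge(1-c_\eta)n$.
\end{lemma}

\begin{proof}
The singular values of $Z$ lie within $\sqrt q+t$ of $\sqrt n$ with probability
at least $1-2e^{-t^2/2}$. The function
$\sup_v|\norm{Zv}_1-n\sqrt{2/\pi}|$ has mean at most $4\sqrt{nq}$, by
symmetrization and contraction, and is $\sqrt n$-Lipschitz in $Z$. Gaussian
concentration therefore gives the claims for $G=\{1,\dots,n\}$, with $\eta/2$ in
place of $\eta$.

There are at most $(e/c_\eta)^{c_\eta n}$ sets $J$ with $|J|\le c_\eta n$. A
union bound gives $\norm{Z_J}\le4\sqrt{nc_\eta\log(e/c_\eta)}$ for all of them,
with probability at least $1-e^{-c_\eta n}$. Deleting $J$ lowers $\norm{Zv}^2$ by
at most $\norm{Z_J}^2$ and $\norm{Zv}_1$ by at most $\sqrt n\norm{Z_J}$. Take
$c_\eta$ small.
\end{proof}

For independent $z_j\sim N(0,I_n)$ and weights $r_j\ge0$, the proof of
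Lemma~A.3 in \citet{zhao2026a} shows that, with probability at least $1-2e^{-n}$,
\[
\Bigl\lVert\frac1n\sum_jr_j(z_jz_j^\top-I)\Bigr\rVert
\le C\Bigl\{\Bigl(\frac1n\sum_jr_j^2\Bigr)^{1/2}+\max_jr_j\Bigr\}.
\]
Apply this over $j>h$ with $r_j=\lambda_j$ and with $r_j=\lambda_j^2$, and use
$\lambda_{h+1}\le c_0w$. For a universal $C_1$, with probability at least
$1-4e^{-n}$,
\begin{equation}
\norm{X_TX_T^\top/n-aI}\le\delta,\qquad
\norm{X_T\Lambda_TX_T^\top/n-w^2I}\le w^2/2 .
\label{eq:tail}
\end{equation}

Next, put
$\varphi_{v,\theta}(x,y)=\psi(x_H^\top v/\sqrt\lambda)\,
\psi\{(y-x_H^\top\theta)/s\}$. On the clean sample, define
\[
\zeta=\sup_{v,\theta\in\R^h}\Bigl|\frac1n\sum_{i=1}^n
\varphi_{v,\theta}(x_i,y_i)-\E\varphi_{v,\theta}\Bigr| .
\]
Each factor of $\varphi_{v,\theta}$ is a fixed bounded monotone function of a
member of a vector space of dimension at most $h+1$. The products therefore have
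uniform $L^2$ covering numbers at most $(C/t)^{Ch}$ at radius $t$, and
$\E\zeta\le C\sqrt{h/n}$ \citep[Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and
2.14.1]{vdv1996}. By bounded differences,
\begin{equation}
\Pp(\zeta>C\sqrt{h/n}+t)\le e^{-nt^2/2},\qquad \E\zeta^2\le Ch/n .
\label{eq:zeta}
\end{equation}

Let $\mathcal E_\eta$ be the event on which the conclusion of
Lemma~\ref{lem:gauss} holds for $Z_H$, \eqref{eq:tail} holds, and
$\zeta\le c_1$. The constant $c_1=c_1(C_H)$ is fixed in Lemma~\ref{lem:fit}.
After decreasing $c_\eta$, we may assume that $c_\eta\le c_1$ and that
$\Pp(\mathcal E_\eta^c)\le Ce^{-c_\eta n}$ whenever $h\le c_\eta n$. Constants
written $C$ do not depend on $\eta$. On $\mathcal E_\eta$, every set $G$ of
unreplaced rows satisfies
\begin{equation}
\sv_1\{L(G)\}\le3\lambda_1,\qquad \sv_{h+1}\{L(G)\}\le\delta,
\label{eq:cleanreg}
\end{equation}
and is therefore regular.

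\subsection{Lower bounds}

Put $\beta^\circ=\sqrt{E/\lambda}\,e_h$, $a_-=a-\delta$,
$z=Xe_h/\sqrt\lambda$, and $\widehat\lambda_j=\norm{Xe_j}^2/n$. Call an
orthogonal matrix $Q$ \emph{allowed} if $XQ$ differs from $X$ in at most $k$
rows. The attack $(X,y)\mapsto(XQ,y)$ preserves $(K,y)$.

\begin{lemma}[Rotation in the null space]
\label{lem:attack}
On $\mathcal E_{1/10}$, let $b=X^\top\alpha/n$ for any $\alpha\in\R^n$, and let
$B$ index the $k$ largest values of $|\alpha_i|$. For $j\le h$ and a suitable
$C$, set
\[
t_j^2=\frac{\epsilon\,a_-^2\lambda_j}
{\lambda^2(a_-+\widehat\lambda_j)(\norm z_1/n+C\sqrt\epsilon)^2}.
\]
For each of the quantities
\begin{equation}
E\min(1,t_h^2),\qquad \frac{Et_1^2}{1+t_1^2},\qquad
\frac{a_-^2\lambda_1}{a_-+\widehat\lambda_1}\cdot\frac{\norm{\alpha_B}^2}{n},
\label{eq:three}
\end{equation}
there is an allowed $Q$, measurable in $(X,\alpha)$, for which
$\norm{Q^\top b-\beta^\circ}_\Lambda^2$ is at least that quantity.
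\end{lemma}

\begin{proof}
Let $P$ project onto the null space of the rows outside $B$, and put
$M_B=\norm{\alpha_B}/\sqrt k$. We can write $Pb=X^\top\alpha'/n$ with
$\alpha'_B=\alpha_B$. Since $K\succeq a_-I$,
\begin{equation}
\norm{Pb}^2\ge a_-\norm{\alpha_B}^2/n=\epsilon a_-M_B^2 .
\label{eq:Pb}
\end{equation}
For $j\le h$ we have $XX^\top\succeq na_-I+Xe_je_j^\top X^\top$. The range of
$I-P$ lies in the row space of $X$, so
\begin{equation}
\norm{(I-P)e_j}^2\le e_j^\top X^\top(XX^\top)^{-1}Xe_j
\le\frac{\widehat\lambda_j}{a_-+\widehat\lambda_j},
\qquad
\norm{Pe_j}^2\ge\frac{a_-}{a_-+\widehat\lambda_j}.
\label{eq:Pe}
\end{equation}

We next bound $b_0=e_h^\top(I-P)b$. Outside $B$ we have $|\alpha_i|\le M_B$, and
$\norm z^2\le2n$. Hence
\[
|e_h^\top b|=\sqrt\lambda\,|z^\top\alpha|/n
\le\sqrt\lambda M_B(\norm z_1/n+\sqrt{2\epsilon}).
\]
By \eqref{eq:Pe} and $\norm X^2\le Cn(a+\lambda)$,
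\[
\norm{XPe_h}\le\norm{Xe_h}+\norm X\norm{(I-P)e_h}\le C\sqrt{n\lambda}.
\]
Thus $|e_h^\top Pb|=|\alpha_B^\top X_BPe_h|/n\le C\sqrt{\lambda\epsilon}\,M_B$,
and $|b_0|\le\sqrt\lambda M_B(\norm z_1/n+C\sqrt\epsilon)$. With
$\rho_j=\norm{Pb}\norm{Pe_j}$, inequalities \eqref{eq:Pb} and \eqref{eq:Pe} give
\[
\lambda_j\rho_j^2\ge t_j^2\lambda b_0^2 .
\]

Let $v_j=Pe_j/\norm{Pe_j}$. For either sign, a Householder reflection in the
range of $P$, or the identity, sends $Pb$ to $\pm\norm{Pb}v_j$. It fixes the rows
outside $B$, so it is allowed, and
\[
Q^\top b=(I-P)b\pm\norm{Pb}v_j,\qquad \norm{Pb}\,e_j^\top v_j=\rho_j .
\]
For $j=h$ and the worse sign, coordinate $h$ alone contributes a loss of
\[
\lambda(|b_0-\beta^\circ_h|+\rho_h)^2
\ge\lambda(|b_0-\beta^\circ_h|+t_h|b_0|)^2\ge E\min(1,t_h^2).
\]
For $j=1$, the loss averaged over the two signs is at least
$\lambda(b_0-\beta_h^\circ)^2+\lambda_1\rho_1^2$. Inserting
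$\lambda_1\rho_1^2\ge t_1^2\lambda b_0^2$ and minimizing over $b_0$ gives the
second quantity. Keeping only $\lambda_1\rho_1^2$ gives the third.
\end{proof}

\begin{proof}[Lower bounds in Theorems~\ref{thm:rate} and \ref{thm:sharp}]
\emph{Reduction to the row space.} Let $\hb$ be any estimator with finite
worst-case risk. Draw $(X,y)$ from $(\Lambda,\beta^\circ)$, and draw an
independent Haar orthogonal matrix $V$. Given $V$, the pair $(XV^\top,y)$ is a
clean sample from $(V\Lambda V^\top,V\beta^\circ)$. Define
\[
b(X,y)=\E\{V^\top\hb(XV^\top,y)\},
\]
where the expectation is over $V$ and the internal randomness. It exists for
almost every $(X,y)$. Wherever it exists, Haar invariance gives
$b(XQ,y)=Q^\top b(X,y)$ for every orthogonal $Q$. Taking $Q=I$ on the row space
and $Q=-I$ on its complement shows that $b=X^\top\alpha/n$ for some $\alpha$.

If $Q=Q(X,y)$ is allowed, then $(XV^\top,y)\mapsto(XQV^\top,y)$ is an adaptive
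attack for each $V$. Average its risk over $V$ and apply Jensen's inequality.
The worst-case risk of $\hb$ is then at least
\begin{equation}
\E\norm{Q^\top b(X,y)-\beta^\circ}_\Lambda^2 .
\label{eq:jensen}
\end{equation}
For $Q=I$ this bound needs no contamination.

\emph{The first-mass term.} The event $\mathcal E_{1/10}$ has probability at
least $1/2$, and on it $t_h^2\ge c\Theta$. Lemma~\ref{lem:attack} and
\eqref{eq:jensen} give $\Mad\ge cE\min(1,\Theta)$.

Under Assumption~\ref{ass:seq} we have $\epsilon\to0$, $w/\lambda\to0$, and
$w/a=\kappa w/\lambda\to0$. In probability, $\norm z_1/n\to\sqrt{2/\pi}$ and
$\widehat\lambda_j/\lambda_j\to1$ for $j\in\{1,h\}$. Hence
$t_1^2=\{1+o_\Pp(1)\}\pi\Theta/2$, and the same holds for $t_h^2$ if
$\lambda_1/\lambda_h\to1$. The lower bound in Theorem~\ref{thm:sharp} follows
from the first quantity in \eqref{eq:three} when $\lambda_1/\lambda_h\to1$, and
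from the second when $\Theta\to0$.

\emph{The squared-mass term.} On $\mathcal E_{1/10}$, Cauchy--Schwarz gives
$b_h^2\le2\lambda\norm\alpha^2/n$. By \eqref{eq:tail},
\[
\norm{b-\beta^\circ}_\Lambda^2
\ge\lambda(b_h-\beta_h^\circ)^2+\frac{w^2\norm\alpha^2}{2n}
\ge\lambda(b_h-\beta_h^\circ)^2+\frac{w^2b_h^2}{4\lambda}
\ge\frac{cEw^2}{\lambda^2}.
\]
Now use \eqref{eq:jensen} with $Q=I$.

\emph{The noise terms.} Assume $\sigma>0$. Give the coordinates of
$\Lambda_H^{1/2}\beta_H$ independent squared-cosine priors on
$[-\sigma/\sqrt n,\sigma/\sqrt n]$. This prior is supported in the class. Per
coordinate, the data carry Fisher information $n/\sigma^2$ and the prior carries
$\pi^2n/\sigma^2$. The van Trees inequality gives clean risk at least
$\sigma^2h/\{(1+\pi^2)n\}$.

Finally, let $P_0$ and $P_1$ be the laws of one pair under $\beta^\star=0$ and
under a head vector with $\norm{\beta^\star}_\Lambda=\sigma\epsilon/2$. By
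Pinsker's inequality, their total variation distance $t$ is at most
$\epsilon/4$. Under $P_r$, replace each pair independently, with probability
$t/(1+t)$, by a draw from $(P_{1-r}-P_r)_+/t$. The two resulting laws coincide.
Cancel the attack if it selects more than $k$ pairs, which has probability at
most $1/4$. This adversary is oblivious and leaves the two observed laws within
total variation distance $1/2$. The two-point bound gives risk at least
$c\sigma^2\epsilon^2$.

Together these bounds show $\Mad\ge\Mob\ge cR_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Let $b=X^\top\alpha/n$ be the clean output. The output on $(XQ,y)$ is
$Q^\top b$. Consistency gives
$\norm\alpha^2/n\ge b_h^2/\widehat\lambda_h=\{1+o_\Pp(1)\}E/\lambda^2$.

The law of $(X,y)$ is invariant under $(X,y)\mapsto(OX,Oy)$. Given
$\alpha\ne0$, the vector $\alpha/\norm\alpha$ is therefore distributed as
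$g/\norm g$ with $g\sim N(0,I_n)$. For fixed $r\in(0,2)$, the number of indices
with $g_i^2>r\ell$ is binomial, and its mean divided by $k$ diverges. So it
exceeds $k$ with probability tending to one. Consequently
$\norm{\alpha_B}^2\ge\{2-o_\Pp(1)\}\epsilon\ell\norm\alpha^2$. Insert both bounds
into the third quantity in \eqref{eq:three}.
\end{proof}

\subsection{Deterministic analysis of sign-dPCR}

Let $S$ be any regular set. Split it into unreplaced rows $G$ and replaced rows
$B$, and let $Y=(X_H)_G$. Put $N=n-|S|$ and $\bar\epsilon=(N+k)/n$. Throughout
this subsection, assume that $\mathcal E_\eta$ holds and that
\begin{equation}
\bar\epsilon+6/\ell^2\le c_\eta .
\label{eq:few}
\end{equation}
Replacing $(F,\hth)$ by $(FO^\top,O\hth)$, with $O$ orthogonal, does not affect
the estimator.

\begin{lemma}[Scores, coefficients, and weights]
\label{lem:fit}
We have $\norm{L(S)-FF^\top/n}\le2\delta$, and Step 3 returns a solution of
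$F^\top\ha/n=\hth$. After a suitable replacement as above,
\begin{align}
\norm{F_G-Y}&\le Cw\sqrt{n/\lambda},\label{eq:align}\\
\norm{\hth-\beta_H}_{\Lambda_H}
&\le C\{\sigma(\bar\epsilon+\zeta)+\sqrt E\,w/\lambda\},\label{eq:theta}\\
M:=\norm\ha_\infty&\le
\frac{\sqrt E/\lambda}{\sqrt{2/\pi}-\eta-Cw/\lambda}\le\frac{2\sqrt E}\lambda .
\label{eq:M}
\end{align}
\end{lemma}

\begin{proof}
\emph{Scores.} We have $\sv_h(Y)^2\ge0.9n\lambda$ and
$\norm{L(G)-YY^\top/n}\le\delta$. By interlacing, $L(S)$ has $h$ eigenvalues of
size at least $0.9\lambda-\delta>2\delta$, all positive. By regularity they are
$\nu_1,\dots,\nu_h$, which proves the first claim.

It follows that $\norm{F_GF_G^\top-YY^\top}\le3n\delta$ and
$\sv_h(F_G)^2\ge n\lambda/2$. Put $W=F_G(F_G^\top F_G)^{-1}$ and $A=Y^\top W$,
so that $\norm W^2\le2/(n\lambda)$. Multiplying $F_GF_G^\top-YY^\top$ by $W$ on
one side and then on both sides gives
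\[
\norm{F_G-YA}\le3n\delta\norm W,\qquad \norm{I-A^\top A}\le6\delta/\lambda .
\]
The orthogonal polar factor $O$ of $A$ thus satisfies
$\norm{A-O}\le6\delta/\lambda$. Since $\norm Y^2\le2n\lambda_1$, replacing $F$ by
$FO^\top$ gives \eqref{eq:align}.

\emph{Coefficients.} Let
$\overline D(\theta)=\sup_{\norm v\le1}\E\varphi_{v,\theta}$. Then
$\overline D(\beta_H)=0$. If $r=\norm{\theta-\beta_H}_{\Lambda_H}>0$, the choice
$v=\sqrt\lambda(\beta_H-\theta)/r$ gives
\[
\overline D(\theta)\ge\E\{\psi(g)\Psi(rg/s)\},\qquad
\Psi(t)=\E\psi(t+\sigma g'/s),
\]
where $g,g'$ are standard normal. The function $\Psi$ is odd and nondecreasing.
Since $s\ge\sigma$, its slope on $[-1/2,1/2]$ is at least $\Pp(|g'|<1/2)$.
Restricting to $|g|\ge1$ gives $\overline D(\theta)\ge c\min(1,r/s)$.

The function $\psi$ is bounded by one and is $1$-Lipschitz. By \eqref{eq:align},
uniformly over $\norm\theta^2\le E/\lambda$,
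\[
|D(\theta)-\overline D(\theta)|
\le2\bar\epsilon+\zeta+\frac{Cw}\lambda+\frac{C\sqrt E\,w}{\lambda s}.
\]
This ball contains $\beta_H$, and $1/n\le\bar\epsilon$. So
$r=\norm{\hth-\beta_H}_{\Lambda_H}$ obeys
\[
\min(1,r/s)\le C\Bigl(\bar\epsilon+\zeta+\frac w\lambda
+\frac{\sqrt E\,w}{\lambda s}\Bigr),
\]
where $C$ does not depend on $C_2$. Choose $C_2$ large, and then $c_1$ and $c_0$
small, so that the right side is below one. Multiplying by $s$ and using
$\sigma\le\sqrt E$ proves \eqref{eq:theta}.

\emph{Weights.} Since $\sum_i\norm{f_i}^2\le6nh\lambda_1$, Step 3 excludes at
most $6n/\ell^2$ rows. Let $G'$ be the rows of $G$ that remain. By
\eqref{eq:few}, Lemma~\ref{lem:gauss} and \eqref{eq:align}, for all $v\in\R^h$,
\[
\norm{F_{G'}v}_1/n\ge(\sqrt{2/\pi}-\eta-Cw/\lambda)\sqrt\lambda\,\norm v .
\]
The left side is the support function of the convex set
$\{F_{G'}^\top\alpha/n:\norm\alpha_\infty\le1\}$. That set therefore contains the
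centered ball of radius $(\sqrt{2/\pi}-\eta-Cw/\lambda)\sqrt\lambda$. As
$\norm\hth\le\sqrt{E/\lambda}$, feasibility and \eqref{eq:M} follow.
\end{proof}

Define the actual and the apparent contribution of the replaced rows, and their
difference:
\[
u=\tX_B^\top\ha_B/n,\qquad \phi=F_B^\top\ha_B/n,\qquad d=u-\phi .
\]
Because $F^\top\ha/n=\hth$,
\[
\hb-\beta^\star-d=(\hth-\beta_H)+(X_G^\top\ha_G-F_G^\top\ha_G)/n .
\]
The head part of the last vector has $\Lambda$-norm at most $CwM$ by
\eqref{eq:align}, and so does its tail part by \eqref{eq:tail}. Hence
\begin{equation}
\norm{\hb-\beta^\star-d}_\Lambda
\le C\{\sigma(\bar\epsilon+\zeta)+\sqrt E\,w/\lambda\}.
\label{eq:rest}
\end{equation}

Put $\mu=\sqrt\epsilon M$, so that $\norm{\ha_B}\le\sqrt n\,\mu$. The bound
$\norm F^2\le6n\lambda_1$ and the exclusion rule in Step 3 give
\begin{equation}
\norm\phi\le\chi\sqrt{\lambda_1}\,\mu,\qquad
\chi:=\min(\sqrt6,\ \ell\sqrt{h\epsilon}).
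\label{eq:phi}
\end{equation}

\begin{lemma}[The undetected displacement]
\label{lem:d}
With $\omega=w/\min(a,\lambda)$,
\begin{align}
\norm{X_Gd}&\le C\sqrt n\,w\mu,\label{eq:null}\\
\norm d_\Lambda&\le\{1+C(\eta+\chi+\sqrt\omega)\}\sqrt\Theta\,\lambda M .
\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
The $(G,B)$ block of $L(S)$ is $X_G\tX_B^\top/n$, because the floor affects only
the diagonal. Lemma~\ref{lem:fit} thus gives
$\norm{X_Gu-F_G\phi}\le2\delta\sqrt n\,\mu$. Since $X_G\phi=Y\phi$,
inequalities \eqref{eq:align} and \eqref{eq:phi} yield \eqref{eq:null}.

Put $a_+=a+2\delta$. The $(B,B)$ block gives
\begin{equation}
\norm u^2\le a_+\mu^2+\norm\phi^2 .
\label{eq:u}
\end{equation}
Write $d=(d_H,d_T)$. We have
$\norm{Yd_H}^2\ge(1-\eta)n\norm{d_H}_{\Lambda_H}^2$ and $\norm{X_T}^2\le na_+$.
By \eqref{eq:null}, the number
$t=(\sqrt{1-\eta}\,\norm{d_H}_{\Lambda_H}-Cw\mu)_+$ satisfies
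$t^2\le a_+\norm{d_T}^2$. It also satisfies $t^2\le\lambda_1\norm{d_H}^2$. Thus
$t^2(1/a_++1/\lambda_1)\le\norm d^2$, and so
\begin{equation}
\sqrt{1-\eta}\,\norm{d_H}_{\Lambda_H}
\le\Bigl(\frac{a_+\lambda_1}{a_++\lambda_1}\Bigr)^{1/2}\norm d+Cw\mu .
\label{eq:dH}
\end{equation}
By \eqref{eq:phi}, $|\phi^\top d_H|\le C\chi\mu\norm{d_H}_{\Lambda_H}$. Together
with \eqref{eq:u} and \eqref{eq:dH}, this gives
\[
\norm d^2=\norm u^2-\norm\phi^2-2\phi^\top d_H
\le(a+Cw)\mu^2+C\chi\sqrt a\,\mu\norm d .
\]
Solving the quadratic inequality gives $\norm d\le(1+C\chi+C\omega)\sqrt a\,\mu$.

Let $\gamma=a\lambda_1/(a+\lambda_1)$, so that $\gamma\ge\min(a,\lambda)/2$. Then
\[
\frac{a_+\lambda_1}{a_++\lambda_1}\le(1+C\omega)\gamma,\qquad
\lambda_{h+1}\le2\omega\gamma,\qquad w\le C\omega\sqrt{a\gamma}.
\]
Insert these bounds and \eqref{eq:dH} into
$\norm d_\Lambda\le\norm{d_H}_{\Lambda_H}+\sqrt{\lambda_{h+1}}\norm d$. This
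proves \eqref{eq:d}, because $\sqrt{a\gamma}\,\mu=\sqrt\Theta\,\lambda M$.
\end{proof}

\subsection{Upper bounds}

By \eqref{eq:cleanreg}, a largest regular set has $N\le k$ on $\mathcal E_\eta$.
Thus \eqref{eq:few} holds for $\eta=1/10$ when $c_0$ is small. Under
Assumption~\ref{ass:seq}, both \eqref{eq:few} and $h\le c_\eta n$ eventually hold
for each fixed $\eta$. By \eqref{eq:zeta} and \eqref{eq:rest},
\begin{equation}
\E\bigl(\norm{\hb-\beta^\star-d}_\Lambda^2\,\mathbf 1_{\mathcal E_\eta}\bigr)
\le CR_0 .
\label{eq:restE}
\end{equation}
On every sample, regularity and the cap on $\ha$ give
$\norm\hb^2\le4(a+6\lambda_1)E/\lambda^2$. Hence
\begin{equation}
\norm{\hb-\beta^\star}_\Lambda^2\le CE(1+\kappa^{-1}).
\label{eq:crude}
\end{equation}

\begin{proof}[Upper bounds in Theorem~\ref{thm:rate}]
Take $\eta=1/10$. For an adaptive adversary, \eqref{eq:M} and \eqref{eq:d} give
$\norm d_\Lambda^2\le CE\Theta$ on $\mathcal E_\eta$. By \eqref{eq:restE} and
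\eqref{eq:crude}, the risk is at most
$C\{R_0+E\Theta+E(1+\kappa^{-1})e^{-cn}\}$. If $\kappa\le1$, then
$\kappa^{-1}e^{-cn}\le C\epsilon/\kappa\le C\Theta$ because $k\ge1$. When
$\Theta>1$, use the zero predictor instead. This proves \eqref{eq:ad}.

For an oblivious adversary, condition on the replacements. The vector $d$ lies
in the span $\mathcal V$ of the head coordinates and the new rows. This space has
dimension at most $h+k$ and is independent of the clean matrix $X$. Apply
Lemma~\ref{lem:gauss} to $X$ in a $\Lambda$-orthonormal basis of $\mathcal V$.
With probability at least $1-Ce^{-cn}$, we get
$\norm{X_Gv}^2\ge0.9n\norm v_\Lambda^2$ for all $v\in\mathcal V$ and all $G$
permitted by \eqref{eq:few}. Then \eqref{eq:null} gives
$\norm d_\Lambda^2\le CEw^2/\lambda^2$. Combining this with \eqref{eq:restE} and
\eqref{eq:crude} proves \eqref{eq:obl}.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:sharp}]
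Fix $\eta$. Assumption~\ref{ass:seq} gives $\chi\to0$ and $\omega\to0$. By
\eqref{eq:M} and \eqref{eq:d}, on $\mathcal E_\eta$,
\[
\norm d_\Lambda^2\le\{1+C\eta+o(1)\}\frac\pi2E\Theta .
\]
The bound in \eqref{eq:restE} is $o(E\Theta)$. Since $\kappa=O(1)$, we have
$\Theta\gtrsim(1+\kappa^{-1})/n$, so by \eqref{eq:crude} the complement of
$\mathcal E_\eta$ also contributes $o(E\Theta)$. Apply Minkowski's inequality,
let $n\to\infty$, and then let $\eta\to0$. The estimator does not depend on
$\eta$. The zero predictor supplies the other bound, $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Put $M_0=2\sqrt E/\lambda$. On $\mathcal E_{1/10}$,
\[
|\widehat f(x)-x^\top\beta^\star|
\le|x^\top(\hb-u-\beta^\star)|+\epsilon M_0\tau
+\frac{M_0}n\sum_{i=1}^n(|x_i^\top x|-\tau)_+ ,
\]
where the sum runs over the clean sample. For the first term, write
$\hb-u-\beta^\star=(\hb-\beta^\star-d)-\phi$. Use \eqref{eq:restE} and
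$\norm\phi_\Lambda\le\epsilon\ell\sqrt h\,\lambda_1M_0\le C\epsilon M_0\tau$,
which follows from \eqref{eq:phi}.

For the last term, take $t=(4\tr\Lambda^2)^{-1/2}$. Then
\[
\E e^{\pm t\,x_1^\top x}=\prod_j(1-t^2\lambda_j^2)^{-1/2}
\le(1-t^2\tr\Lambda^2)^{-1/2}\le2 .
\]
So $\Pp(|x_1^\top x|>\tau+r)\le4\epsilon^2e^{-tr}$ for $r\ge0$, and
$\E(|x_1^\top x|-\tau)_+^2\le C\epsilon^2\tr\Lambda^2$. By Jensen's inequality,
the event $\mathcal E_{1/10}$ contributes at most $C(R_0+\epsilon^2M_0^2\tau^2)$
to the risk.

On every sample $|\widehat f|\le M_0\tau$. The complement of the event therefore
contributes at most $Ce^{-cn}(E+M_0^2\tau^2)\le C\epsilon^2M_0^2\tau^2$. Finally,
$M_0^2\tau^2\le CE\ell^2(h+T_2/\lambda^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Work on $\mathcal E_\eta$, and suppose that $S=G\cup B$ violates the bound with
index $j$. Put $U=(u_1,\dots,u_j)$ and $\Gamma=\diag(\nu_1,\dots,\nu_j)$. Write
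$L(S)=U\Gamma U^\top+R$, where $RU=0$ and $\norm R\le|\nu_j|$. Let
$t=\norm{U_B}^2$ and $A=U_G^\top U_G\succeq(1-t)I$. Since $RU=0$,
\[
U_G^\top L(G)U_G=A\Gamma A+U_B^\top R_{BB}U_B .
\]
Taking the smallest singular value of this $j\times j$ matrix gives
\[
\sv_j\{L(G)\}\ge|\nu_j|\{(1-t)^2-t\}\ge|\nu_j|(1-3t).
\]
By \eqref{eq:cleanreg} and the violation, $\sv_j\{L(G)\}<|\nu_j|/2$. Hence
$t>1/6$, and the step deletes a replaced row with conditional probability at
least $1/\{6(h+1)\}$.

A set without replaced rows is regular. So $N$ is stochastically dominated by a
sum of $k$ independent geometric variables with that success probability.
Consequently $\E(N^2\mathbf 1_{\mathcal E_\eta})\le Ck^2$. If $k/n$ is small in
terms of $h$ and $\eta$, a binomial tail bound also shows that, on
$\mathcal E_\eta$, the event $N>c_\eta n/2$ has exponentially small probability.
The preceding proofs used only regularity, \eqref{eq:few}, and this second
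moment. They therefore apply with $\mathcal E_\eta$ replaced by
$\mathcal E_\eta\cap\{N\le c_\eta n/2\}$.

Since $\norm F^2\le6n\lambda_1$, the objective in Step 2 is $C$-Lipschitz in $v$
and $C\lambda/w$-Lipschitz in $\theta\sqrt{\lambda/E}$. Both variables range over
the unit ball of $\R^h$, which gives the stated grid size.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (i), $a=n$, $T_2=1$, $R_0\asymp n^{-1}$, and $\Theta\to1>2/\pi$. In (ii),
$a=1$, $T_2\sim n^{1/4}$, $R_0\asymp n^{-3/4}$, and
$\Theta=\epsilon/2\sim n^{-3/5}/2$. In both cases Assumption~\ref{ass:seq} holds
and $k\log(n/k)=o(\sqrt n)$. Apply Theorems~\ref{thm:rate}, \ref{thm:sharp} and
\ref{thm:clip}.
\end{proof}

\end{document}
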